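# WHEN DOES AN EFFICIENT ESTIMATOR EXIST? SLOW VARIATION OF THE LOCAL MINIMAX RISK AND EXACT CONSTANTS FOR CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of an affine functional in an arbitrary dominated convex model. A locally asymptotically minimax estimator, or an exact local minimax constant, can exist only if $n$ times the minimax risk is slowly varying. Under a continuity condition, slow variation is also sufficient for the existence of an efficient estimator. The exact risk is then a regularized Cramér–Rao bound, and an exact local constant always comes with a Gaussian limit theory. We evaluate the bound for infinitely smooth lifetime distributions under general censoring at random, including interval censoring. One estimator attains it without knowledge of the censoring scheme.

*Key words and phrases:* Convex model, convolution theorem, efficient estimator, interval censoring, local minimax risk, slow variation.

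## 1. Introduction and some definitions

Let $X_1,\dots,X_n$ be independent observations with a common distribution $P_f$. The unknown parameter $f$ belongs to a convex subset $\mathcal F$ of a real vector space, and we want to estimate a number $\psi(f)$. We assume throughout that the maps $f\mapsto P_f$ and $f\mapsto\psi(f)$ are affine and not constant, that $\psi$ is bounded, and that the $P_f$ are dominated by a $\sigma$-finite measure. Identifiability is not required. In the leading example $f$ is the density of a lifetime, $X_i$ is what remains of the $i$th lifetime after censoring, and $\psi(f)=f(x)$.

Smooth functionals, estimable at the rate $\sqrt n$, have a classical theory of optimality with exact constants (Hájek (1970, 1972), Koshevnik and Levit (1976)). The value of a density is not such a functional. Nevertheless, Belitser and Levit (2001) showed that the main conclusions of that theory survive for right censored data and a class of infinitely smooth densities. Similar results are known for analytic densities (Golubev and Levit (1996), Belitser (1998)) and for Wicksell's problem (Golubev and Levit (1998)). Each rests on a special construction. They leave open which problems admit such a theory, and whether it can exist at other rates or with other limit laws.

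To make these questions precise, define the maximal risk and the minimax risk over a set $V\subseteq\mathcal F$ by
$$R_n(\tilde\psi_n,V)=\sup_{f\in V}E_f(\tilde\psi_n-\psi(f))^2,\qquad r_n(V)=\inf_{\tilde\psi_n}R_n(\tilde\psi_n,V).$$
An estimator is *asymptotically minimax on* $V$ if $R_n(\tilde\psi_n,V)/r_n(V)\to1$. Let $\mathcal F$ carry a topology. Following Belitser and Levit (2001), we call an estimator *efficient at* $f_0$ if it is asymptotically minimax on all sufficiently small open sets containing $f_0$. It is *efficient on* an open set $V_0$ if it is asymptotically minimax on all nonempty open subsets of $V_0$. Finally, a positive sequence $\rho_n$ is the *exact local risk* at $f_0$ if
$$\lim_{V\downarrow f_0}\ \limsup_{n\to\infty}\,|r_n(V)/\rho_n-1|=0. \tag{1.1}$$
This is the sense in which Belitser and Levit (2001, Remark 2.5) assign a difficulty to a single density.

General results for convex models determine the risk up to a constant factor. Donoho and Liu (1991) expressed its order through a modulus of continuity. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtained nonasymptotic versions by convex duality; the latter's bounds on the quadratic risk differ by the factor $(1+\sqrt e)^2$. In Gaussian white noise, affine estimators are minimax within the factor $1.25$, and the factor tends to one when the hardest one-dimensional subfamilies are long (Donoho (1994)). Takatsu and Kuchibhotla (2024) give local lower bounds for nonsmooth functionals. In the converse direction, van der Vaart (1991) derived differentiability of a functional from regular estimability at the rate $\sqrt n$. Negative results for power rates, on superefficiency and on locally uniform limit laws, are due to Brown *et al.* (1997) and Pfanzagl (2000).

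In this paper we show that the boundary of the theory is slow variation of $nr_n$. Both the existence of an efficient estimator and relation (1.1) force it, with no regularity assumption. Relation (1.1) also forces local asymptotic normality and a convolution theorem. Conversely, slow variation always yields the exact asymptotics of the risk, and under a continuity condition it yields an efficient estimator. The main tool is a two-sided bound in which the loss of a constant factor is moved from the risk into the argument of a regularized information bound.

We then apply this bound to censoring at random. For interval censoring, the known pointwise results include rates, lower bounds, and limit laws of particular estimators (Groeneboom and Wellner (1992), Groeneboom and Ketelaars (2011), Groeneboom (2014)). We know of no exact pointwise minimax constant there. We obtain the constants for right, double, current status and interval censoring from one formula of Lévy–Khintchine type.

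## 2. Main results

The letters $C$ and $c$ denote positive constants which may change from line to line, and $\sim$ means that the ratio tends to one. Put
$$\mathcal D=\{(u-v)/2:\ u,v\in\mathcal F\}.$$
This set is convex and symmetric. For $h=(u-v)/2$ let $P_h=(P_u-P_v)/2$ and $\psi(h)=(\psi(u)-\psi(v))/2$. These maps are well defined and extend linearly to the span of $\mathcal D$. We write $P_h\phi=\int\phi\,dP_h$.

DEFINITION 2.1. The topology of $\mathcal F$ is that of the pseudometric
$$d(f,g)=\inf\{\eta>0:\ g-f\in2\eta\mathcal D\}.$$
Its open balls are denoted by $B_\eta(f)$. For $0<\eta\le1$, a set $V\subseteq\mathcal F$ is *$\eta$-thick* if it is convex and contains $(1-\eta)f_*+\eta\mathcal F$ for some $f_*\in\mathcal F$.

The ball $B_\eta(f)$ is $\eta/2$-thick, so every nonempty open convex set is $\eta$-thick for some $\eta$.

*Remark* 2.1. If $\mathcal F$ is bounded and has an interior point in a normed space, then $d$ is equivalent to the norm. In general it is at least as strong as any norm in which $\mathcal F$ is bounded. The converse results below need a strong topology: in the trivial topology every problem has an efficient estimator.

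DEFINITION 2.2. Let $I_f(h)=\int(dP_h/dP_f)^2dP_f$, with $I_f(h)=\infty$ if $P_h$ is not absolutely continuous with respect to $P_f$. The *regularized Cramér–Rao bound* is
$$K(f,t)=\sup_{h\in\mathcal D}\frac{\psi(h)^2}{I_f(h)+1/t},\qquad K_V(t)=\sup_{f\in V}K(f,t),\qquad t>0.$$

For ellipsoids this is essentially the reciprocal of a regularized Christoffel function (Pauwels *et al.* (2018)). The function $K_V$ is finite and nondecreasing. It is *slowly varying* if $K_V(2t)/K_V(t)\to1$ as $t\to\infty$. A positive sequence $\ell_n$ is slowly varying if $\ell_{[\lambda n]}/\ell_n\to1$ for every $\lambda>0$.

THEOREM 2.1. *Let $V$ be $\eta$-thick. For all $n\ge1$ and $0<\gamma<1$,*
$$(1-\gamma)\,K_V(\gamma^2\eta^2n/\pi^2)\ \le\ n\,r_n(V)\ \le\ K_V(n). \tag{2.1}$$
*The following statements are equivalent, and they imply $r_n(V)\sim K_V(n)/n$:*

(a) *$K_V$ is slowly varying;*

(b) *$nr_n(V)$ is slowly varying;*

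(c) *some estimator is asymptotically minimax on $V$ and has squared bias $o(r_n(V))$ uniformly on $V$.*

The next theorem answers the question in the title. Its second part uses a condition on an open convex set $V_0$, which says that the bound itself can be estimated.

**(C)** For every $\epsilon>0$ there are events $A_1,\dots,A_m$ and $\beta>0$ such that, for all large $n$,
$$|K(f,n)-K(g,n)|\le\epsilon K_{V_0}(n)$$
whenever $f,g\in V_0$ and $\max_i|P_f(A_i)-P_g(A_i)|<\beta$.

THEOREM 2.2. (i) *Let $V$ be open and convex, and let $f_0\in V$. If one estimator is asymptotically minimax on every open $U$ with $f_0\in U\subseteq V$, then $K_V$ is slowly varying and $r_n(V)\sim K_V(n)/n$.*

(ii) *Let the nonempty open convex set $V_0$ satisfy* (C). *An estimator efficient on $V_0$ exists if and only if $nr_n(B)$ is slowly varying for every ball $B\subseteq V_0$. In that case $r_n(U)\sim K_U(n)/n$ for every nonempty open $U\subseteq V_0$.*

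*Remark* 2.2. Even at the rate $\sqrt n$, information bounds need not be attainable without some condition (Ritov and Bickel (1990)). Condition (C) holds if the functions $\log(dP_f/dP_{f_0})$, $f\in V_0$, form a totally bounded set in the uniform norm. Indeed, they are then all nearly constant on the cells of one finite partition. The cell probabilities determine $P_f$ up to a factor close to one, and (3.1) below applies. This total boundedness is preserved by Markov kernels. Thus (C) holds for any equicontinuous class of densities on a compact set, bounded away from zero and infinity, under any fixed censoring or noise.

THEOREM 2.3. *Let $f_0\in\mathcal F$ and $\ell_n=n\rho_n$. The sequence $\rho_n$ is the exact local risk at $f_0$ if and only if $\ell_n$ is slowly varying and*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\,|K_{B_\eta(f_0)}(n)/\ell_n-1|=0. \tag{2.2}$$
*In that case the following also hold.*

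(i) *There are lines $g_{n,\theta}=g_n+\theta e_n$ such that, for each real $\theta$, $g_{n,\theta}\in\mathcal F$ for large $n$, $g_{n,\theta}\to f_0$, and $\psi(g_{n,\theta})=\psi(g_n)+\theta\sqrt{\rho_n}$. Under $g_n$,*
$$\log\frac{dP^n_{g_{n,\theta}}}{dP^n_{g_n}}=\theta\Delta_n-\frac{\theta^2}2+o_P(1),\qquad\Delta_n\xrightarrow{d}\mathcal N(0,1).$$

(ii) *For every $\epsilon>0$ there are a ball $B$ around $f_0$ and sample means $\tilde\psi_n=n^{-1}\sum\phi_n(X_i)$ with the following property. For large $n$ and all $f\in B$, the law of $(\tilde\psi_n-\psi(f))/\sqrt{\rho_n}$ is within Lévy distance $\epsilon$ of $\mathcal N(0,1)$.*

*Remark* 2.3. By (i), the convolution and minimax theorems of Hájek (1970, 1972) apply. If $(\tilde\psi_n-\psi(f_n))/\sqrt{\rho_n}$ has the same limit law under all sequences $f_n\to f_0$, this law is a convolution of $\mathcal N(0,1)$ with another law. For a bounded, continuous, even loss $\omega$, nondecreasing on $[0,\infty)$, the local minimax risk of the normalized error is at least $\int\omega\,d\mathcal N(0,1)$ in the double limit of (1.1). By (ii) it equals this number.

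COROLLARY 2.1. *Unless $r_n(\mathcal F)=n^{-1+o(1)}$, no point of $\mathcal F$ has an efficient estimator or an exact local risk. If $r_n(\mathcal F)=n^{-1+o(1)}$, then for every $\eta$-thick $V$ and $\epsilon>0$ the integers $n$ with $nr_n(V)<(1-\epsilon)K_V(n)$ have logarithmic density zero.*

The first statement applies to the value of a density in Hölder and Sobolev classes, where the minimax risk is of order at least $n^{-\beta}$ for some $\beta<1$.

We turn to censored data. Write $\hat H(s)=\int e^{isy}H(y)\,dy$. For fixed $\delta>0$ and $0<r<1$, let $\mathcal H$ be the real Hilbert space with the norm
$$\|H\|^2=\frac1{2\pi}\int e^{2\delta|s|^r}|\hat H(s)|^2ds.$$
The lifetime $T$ has distribution function $F$. Its density $f$ lies in the class of Belitser and Levit (2001), which is the set $\mathcal F_\delta$ of probability densities with $\|f\|^2<L$. Observation takes place in a window $W=[w_-,w_+]$. We estimate $\psi(f)=F^{(k)}(x)$, where $k\ge0$ and $x$ is interior to $W$.

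DEFINITION 2.3. Let $\bar W=W\cup\{-\infty,\infty\}$. A *censoring scheme* consists of a measurable function $p\ge0$ vanishing outside $W$ and a $\sigma$-finite measure $\mu$ on the intervals $(y,z]$ with endpoints in $\bar W$, such that
$$p(s)+\mu\{y<s\le z\}=1\quad\text{for all real }s. \tag{2.3}$$
The observation $X$ is either the point $T$ or an interval containing it. Its law $P_f$ is $f(y)p(y)\,dy$ on points and $(F(z)-F(y))\,\mu(dy,dz)$ on intervals.

This is coarsening at random (Gill *et al.* (1997)). For $H\in C^1(W)$, extended by $H(\pm\infty)=0$, put
$$\mathcal I_f(H)=\int_W\frac{H'(y)^2}{f(y)}\,p(y)\,dy+\int\frac{(H(z)-H(y))^2}{F(z)-F(y)}\,\mu(dy,dz).$$
Then $I_f(h)=\mathcal I_f(H)$ for $H(y)=\int_{-\infty}^yh$. We work on a nonempty set
$$V_0=\{f\in\mathcal F_\delta:\ f>c_0\text{ on }W,\ F(w_-)>c_0,\ F(w_+)<1-c_0\},\qquad c_0>0.$$
It is open and convex, and every density in $\mathcal F_\delta$ that is positive on $W$ belongs to such a set. We assume that the scheme is informative throughout the window:
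$$\int_WH^2\le C\,\mathcal I_f(H),\qquad H\in C^1(W),\ f\in V_0. \tag{2.4}$$
For instance, (2.4) holds if the finite endpoints of the half-lines have, under $\mu$, a density bounded below on $W$. It also holds if $\inf_Wp>0$ and the half-lines have positive mass.

Near $x$ we assume one of the following two cases.

*Case* I (*exact observations occur*). The function $p$ is continuous and positive at $x$, and $\mu\{z=x\}=0$. Put
$$\Psi_f(s)=\frac{p(x)}{f(x)}\,s^2. \tag{2.5}$$

*Case* II (*only intervals occur*). Here $p=0$ on an open interval $U\subset W$ containing $x$. Let $\Lambda$ be Lebesgue measure on $W$ plus unit masses at $\pm\infty$. On the intervals with an endpoint in $U$, the measure $\mu$ has a density $m$ with respect to $\Lambda\times\Lambda$. Extended symmetrically, it has the form
$$m(y,z)=q(y,z)\,l\,\kappa(l),\qquad l=\min(|y-z|,1).$$
The function $q$ is bounded and continuous on $U\times\bar W$. The function $\kappa$ is positive and nonincreasing, with $\int_0^1l^2\kappa(l)\,dl<\infty$. If $\int_0^1\kappa=\infty$, we require $q(x,x)>0$. Put
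$$\Psi_f(s)=\int_W\frac{1-\cos s(z-x)}{|F(z)-F(x)|}\,m(x,z)\,dz+\frac{m(x,-\infty)}{F(x)}+\frac{m(x,\infty)}{1-F(x)}. \tag{2.6}$$

Formulas (2.5) and (2.6) are the parts of a Lévy–Khintchine exponent. Exact observations give the diffusion, bounded intervals give the jumps, and half-lines give the killing. Define
$$a_t=\Big(\frac{\log t}{2\delta}\Big)^{1/r},\qquad S_f(a)=\frac1\pi\int_1^a\frac{s^{2k}}{\Psi_f(s)}\,ds.$$

For $\Phi\in\mathcal H$ let $\Phi[X]=\Phi'(y)$ if $X$ is the point $y$. If $X=(y,z]$, let $\Phi[X]=\Phi(z)-\Phi(y)$, reading $\Phi(-\infty)$ as $0$ and $\Phi(\infty)$ as $1$. Let $\tilde F_n$ maximize the penalized likelihood
$$\sum_{i=1}^n\log\Phi[X_i]-\frac{\|\Phi\|^2}{2\log n},\qquad\Phi\in\mathcal H, \tag{2.7}$$
where the logarithm of a nonpositive number is $-\infty$. Let $\tilde\psi_n$ be $\tilde F_n^{(k)}(x)$ truncated to $[-n,n]$.

THEOREM 2.4. *Assume* (2.4), *Case* I *or* II, *and $S_f(\infty)=\infty$ on $V_0$. Then, for every nonempty open $V\subseteq V_0$,*
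$$r_n(V)\sim R_n(\tilde\psi_n,V)\sim\frac1n\,\sup_{f\in V}S_f(a_n).$$
*Moreover, $(n/S_f(a_n))^{1/2}(\tilde\psi_n-\psi(f))$ converges in law to $\mathcal N(0,1)$, uniformly on $V_0$.*

The condition $S_f(\infty)=\infty$ is automatic for $k\ge1$, since $\Psi_f(s)=O(s^2)$. The infimum in $r_n(V)$ includes estimators that know the scheme, whereas (2.7) uses only $\delta$ and $r$. By Remark 2.1, the theorem covers sets that are open in the topologies of Belitser and Levit (2001).

*Remark* 2.4. Here are three instances, each subject to the assumptions above.

| Scheme | $\Psi_f(s)$ as $s\to\infty$ | $S_f(a)$ as $a\to\infty$ |
|---|---|---|
| Right, double or partly interval censoring, $k\ge1$ | $\dfrac{p(x)s^2}{f(x)}$ | $\dfrac{f(x)\,a^{2k-1}}{(2k-1)\pi p(x)}$ |
| Current status data, inspection density $g$ | $\dfrac{g(x)}{F(x)(1-F(x))}$ | $\dfrac{F(x)(1-F(x))\,a^{2k+1}}{(2k+1)\pi g(x)}$ |
| Two inspections with joint density $m$, $m(x,x)>0$ | $\dfrac{2m(x,x)\log s}{f(x)}$ | $\dfrac{f(x)\,a^{2k+1}}{2(2k+1)\pi m(x,x)\log a}$ |

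For $k=1$ and right censoring with distribution function $G$, we have $p(x)=1-G(x)$, and the first row gives the constant of Belitser and Levit (2001). Their theorem does not need a bounded window. The last row uses $\kappa(l)=1/l$. It also applies to Poisson visits of intensity $\nu$, with $m(x,x)=\nu^2$.

## 3. Auxiliary results

We begin with the general model. If $P_g\ge cP_f$ with $0<c\le1$, then
$$I_g\le I_f/c,\qquad K(g,t)\ge cK(f,t),\qquad\operatorname{Var}_g\phi\ge c\operatorname{Var}_f\phi. \tag{3.1}$$
Hence, for an $\eta$-thick set $V$,
$$K_V\ge\eta K_{\mathcal F}>0,\qquad\sup_V\operatorname{Var}_f\phi\ge\eta\sup_{\mathcal F}\operatorname{Var}_f\phi. \tag{3.2}$$
Positivity holds because $\psi$ is not constant and $I_{(u+v)/2}((u-v)/2)\le1$.

LEMMA 3.1. *Let $h\in\mathcal D$, $\beta>0$ and $0<c\le1$. Suppose that $f_\theta=g+\theta\beta h\in\mathcal F$ and $P_{f_\theta}\ge cP_f$ for $|\theta|\le1$. Then*
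$$n\,r_n(\{f_\theta:|\theta|\le1\})\ge\frac{c\,\psi(h)^2}{I_f(h)+\pi^2/(\beta^2n)}.$$

PROOF. We may assume $I_f(h)<\infty$. By (3.1), the Fisher information about $\theta$ in one observation is at most $\beta^2I_f(h)/c$. The prior density $\cos^2(\pi\theta/2)$ on $[-1,1]$ has information $\pi^2$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by $\beta^2\psi(h)^2/(n\beta^2I_f(h)/c+\pi^2)$. □

The rest of this section is needed only for Theorem 2.4, whose assumptions are in force.

A *cutoff* is a compactly supported function $0\le\chi\le1$ with $\int(1+|s|)e^{\delta|s|^r}|\hat\chi(s)|\,ds<\infty$. There is a cutoff equal to one on any given compact interval and supported in any given neighbourhood of it. To obtain it, convolve an indicator with a normalized bump $\exp(-(b^2-y^2)^{-\beta})$, $|y|<b$, where $\beta/(\beta+1)>r$. The Fourier transform of the bump is $O(\exp(-c|s|^{\beta/(\beta+1)}))$; see (2.10) of Belitser and Levit (2001). Subadditivity of $|s|^r$ and Young's inequality give
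$$\|\chi H\|+\|\chi'H\|\le C_\chi\|H\|. \tag{3.3}$$

LEMMA 3.2. *For $f\in\mathcal F_\delta$, the restriction of $F$ to $W$ has an extension $F^\circ\in\mathcal H$ with $\|F^\circ\|\le C$, where $C$ does not depend on $f$.*

PROOF. Take a cutoff $\chi$ equal to one on $W$, and nonzero cutoffs $\chi_-,\chi_+$ supported to the left and right of $W$. Put $f_1=\chi f+c_-\chi_-+c_+\chi_+$. Choose $c_\pm$ so that $\int_{-\infty}^{w_-}f_1=F(w_-)$ and $\int f_1=0$; these constants are uniformly bounded. The function $F^\circ(y)=\int_{-\infty}^yf_1$ agrees with $F$ on $W$, is uniformly bounded, and vanishes outside a fixed compact set. Therefore $|\hat F^\circ(s)|\le\min(C,|\hat f_1(s)|/|s|)$, and (3.3) completes the proof. □

Fix $f\in V_0$. In Case II write
$$J(y,z)=\frac{m(y,z)}{|F(z)-F(y)|}=j(y,z)\kappa(l).$$
The function $j$ is bounded and continuous on $U\times\bar W$, with $j(x,x)=q(x,x)/f(x)$. We distinguish Case IIa, where $\int_0^1\kappa=\infty$, from Case IIb, where $\int_0^1\kappa<\infty$.

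In Case IIb the function $\bar J(y)=\int J(y,z)\Lambda(dz)$ is continuous on $U$, by dominated convergence after a shift of $z$. For $H$ supported in $U$ we have $\mathcal I_f(H)\le2\int\bar JH^2$, so (2.4) gives $\bar J(x)>0$. Define
$$\Omega(s)=\begin{cases}1+p(x)s^2/f(x)&\text{in Case I},\\[2pt]1+2j(x,x)\int_0^1(1-\cos sl)\kappa(l)\,dl&\text{in Case IIa},\\[2pt]\bar J(x)&\text{in Case IIb},\end{cases}$$
$$\mathcal E(H)=\frac1{2\pi}\int\Omega|\hat H|^2,\qquad S(a)=\frac1{2\pi}\int_{-a}^a\frac{s^{2k}}{\Omega(s)}\,ds.$$

LEMMA 3.3. *In Cases* I *and* IIa, *$\Omega(s)\to\infty$ as $s\to\infty$. In all cases $S(a)\sim S_f(a)$ as $a\to\infty$, and $S(\lambda a)\le\lambda^{2k+2}S(a)$ for $\lambda\ge1$.*

PROOF. By the Riemann–Lebesgue lemma, $\liminf_s\int_0^1(1-\cos sl)\kappa(l)\,dl\ge\int_b^1\kappa$ for every $0<b<1$. This proves the first claim.

In Case IIa, the terms of (2.6) with $|z-x|>b$ are bounded in $s$, so continuity of $j$ gives $\Psi_f\sim\Omega$. In Case IIb the same relation follows from the Riemann–Lebesgue lemma, and in Case I it is obvious. Since $S_f(\infty)=\infty$, we get $S\sim S_f$.

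Finally, $s\Omega(s)$ is nondecreasing for $s>0$. In Case IIa this follows from
$$s\int_0^1(1-\cos sl)\kappa(l)\,dl=\int_0^s(1-\cos l)\kappa(l/s)\,dl.$$
Thus $\Omega(\lambda s)\ge\Omega(s)/\lambda$, and a change of variables gives the last claim. □

LEMMA 3.4. *For every $\epsilon>0$ there is a cutoff $\chi$, supported in $W$ and equal to one near $x$, with the following property. If $H_n\in\mathcal H$ tend to zero weakly in $L_2(W)$, then*
$$\limsup\mathcal I_f(H_n)\le1\ \Longrightarrow\ \limsup\mathcal E(\chi H_n)\le(1+\epsilon)^2,$$
$$\limsup\mathcal E(H_n)\le1\ \Longrightarrow\ \limsup\mathcal I_f(\chi H_n)\le(1+\epsilon)^2.$$

PROOF. Let $U_b=(x-b,x+b)$, where $b<1/2$ is small. Take $\chi$ supported in $U_{b/4}$.

*Cases* I *and* IIa. Define, respectively,
$$Q(H)=\frac{p(x)}{f(x)}\int_{U_b}H'^2,\qquad Q(H)=\frac{j(x,x)}2\iint_{U_b^2}(H(y)-H(z))^2\kappa(|y-z|)\,dy\,dz.$$
Plancherel's identity gives $Q\le\mathcal E$. Continuity gives $Q\le(1+\epsilon)\mathcal I_f$ for small $b$. For $H$ supported in $U_{b/2}$ we also have
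$$\max\{\mathcal I_f(H),\mathcal E(H)\}\le(1+\epsilon)Q(H)+C\int H^2. \tag{3.4}$$
In Case IIa this holds because the kernels are bounded for $y\in U_{b/2}$, $z\notin U_b$. In Case I only $\mathcal I_f$ needs an argument. Intervals containing $U_b$ contribute nothing. Applying the Cauchy–Schwarz inequality and (2.3) to the others, we obtain
$$\mathcal I_f(H)\le\big(1-\mu\{y\le x-b,\ z\ge x+b\}\big)\int_{U_b}H'^2/f.$$
The factor in parentheses tends to $p(x)$ as $b\to0$, which proves (3.4).

For any cutoff $\chi_1$ supported in $U_{b/2}$,
$$Q(\chi_1H)^{1/2}\le Q(H)^{1/2}+C\|H\|_{L_2(\operatorname{supp}\chi_1)}. \tag{3.5}$$
In Case I this is the product rule. In Case IIa use $\int l^2\kappa<\infty$ and
$$|\chi_1H(y)-\chi_1H(z)|\le|H(y)-H(z)|+\min(|H(y)|,|H(z)|)\,|\chi_1(y)-\chi_1(z)|.$$

Under either hypothesis of the lemma, $\limsup Q(H_n)\le1+\epsilon$. Take $\chi_1=1$ on $U_{b/4}$. By (3.4) and (3.5), $\mathcal E(\chi_1H_n)$ is bounded. The Fourier transforms of $\chi_1H_n$ are uniformly bounded and tend to zero pointwise. Since $\Omega\to\infty$, it follows that $\chi_1H_n\to0$ in $L_2$. Applying (3.4) and (3.5) with $\chi$ now gives both conclusions.

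*Case* IIb. Keep only the intervals with an endpoint in $U_b$ and expand the square. This gives
$$\mathcal I_f(H)\ge\int_{U_b}\bar JH^2-R(H),\qquad R(H)=\iint H(y)H(z)J(y,z)\,dy\,dz,$$
where the last integral is over the pairs in $W^2$ with $y\in U_b$ or $z\in U_b$. Equality holds if $H$ is supported in $U_b$.

The form $R$ comes from a compact operator on $L_2(W)$. Indeed, the part of its kernel with $|y-z|>\beta$ is bounded, and the remainder has operator norm at most $C\int_0^\beta\kappa$. So $R(H_n)\to0$ and $R(\chi H_n)\to0$. Since $\mathcal E(H)=\bar J(x)\int H^2$, both conclusions follow from continuity of $\bar J$. □

## 4. Approximation lemma

Belitser and Levit (2001) approximate $f(x)$ by smooth functionals with the help of an explicit kernel. The next lemma supplies such functionals in every convex model. The use of a minimax theorem for this purpose comes from Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The version below involves exactly the bound $K_V$ and needs no compactness of the model.

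LEMMA 4.1. (APPROXIMATION LEMMA) *Let $V$ be $\eta$-thick and $t,\epsilon>0$. There is a bounded measurable function $\phi$ such that*
$$\sup_{f\in V}\operatorname{Var}_f\phi+t\sup_{f\in\mathcal F}(E_f\phi-\psi(f))^2\le K_V(t)+\epsilon. \tag{4.1}$$
*Moreover, for all $g\in V$ and $\beta>0$,*
$$n\,r_n(V\cap B_\beta(g))\le K_V(4\beta^2n). \tag{4.2}$$

PROOF. Put $a(\phi)=\sup_V\operatorname{Var}_f\phi$ and $b(\phi)=\sup_{h\in\mathcal D}(\psi(h)-P_h\phi)$. Both are convex and nonnegative. Since $b(\phi)$ is half the oscillation of $E_f\phi-\psi(f)$, it equals the largest absolute bias once a suitable constant is added to $\phi$. We first show that, for every $\alpha\ge0$,
$$\inf_\phi\,\{a(\phi)+2\alpha b(\phi)\}\le K_V(t)+\alpha^2/t. \tag{4.3}$$

Fix $0<\gamma<1$. To a triple $(f,u,v)\in V\times\mathcal F^2$ associate $h=(u-v)/2$ and
$$g=(1-\gamma)f+\gamma\big[(1-\eta)f_*+\eta(u+v)/2\big]\in V.$$
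Consider
$$\mathcal L(\phi;f,u,v)=\operatorname{Var}_g\phi+2\alpha(\psi(h)-P_h\phi)$$
on the ball $|\phi|\le\alpha/(\gamma\eta)$ in $L_\infty$ of the dominating measure. This ball is weak\* compact. The function $\mathcal L$ is concave in $(f,u,v)$. It is convex and weak\* lower semicontinuous in $\phi$, because $\operatorname{Var}_g\phi$ is the supremum of $2\operatorname{Cov}_g(\phi,\zeta)-\operatorname{Var}_g\zeta$ over bounded $\zeta$. Under these conditions the theorem of Fan (1953) gives $\min_\phi\sup_{f,u,v}\mathcal L=\sup_{f,u,v}\min_\phi\mathcal L$.

As $|P_h|\le P_g/(\gamma\eta)$, the function $\phi=\alpha\,dP_h/dP_g$ lies in the ball. For this choice,
$$\mathcal L=2\alpha\psi(h)-\alpha^2I_g(h)\le\frac{\psi(h)^2}{I_g(h)+1/t}+\frac{\alpha^2}t\le K_V(t)+\frac{\alpha^2}t.$$
Hence a single $\phi$ satisfies the last bound for all triples. By (3.1), $\operatorname{Var}_g\phi\ge(1-\gamma)\operatorname{Var}_f\phi$, so
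$$(1-\gamma)a(\phi)+2\alpha b(\phi)\le K_V(t)+\alpha^2/t.$$
Letting $\gamma\to0$ proves (4.3).

Let $\mathcal C$ be the closure of the set of pairs $(a,b)$ with $a\ge a(\phi)$ and $b\ge b(\phi)$ for some bounded $\phi$. It is a closed convex subset of $[0,\infty)^2$. Let $(a_*,b_*)$ minimize $a+tb^2$ on $\mathcal C$. By the first order condition it also minimizes $a+2tb_*b$. Taking $\alpha=tb_*$ in (4.3) gives $a_*+2tb_*^2\le K_V(t)+tb_*^2$, which proves (4.1).

For (4.2), use $t=4\beta^2n$ and the estimator $n^{-1}\sum\phi(X_i)-E_g\phi+\psi(g)$. Its absolute bias on $B_\beta(g)$ is at most $2\beta b(\phi)$. □

## 5. Proofs of theorems

PROOF OF THEOREM 2.1. The upper bound in (2.1) follows from (4.1) with $t=n$. For the lower bound, take $f\in V$ and $h=(u-v)/2\in\mathcal D$, and put
$$z_\theta(h)=(1-\eta)f_*+\eta\big[(u+v)/2+\theta h\big]\in V,\qquad|\theta|\le1. \tag{5.1}$$
Apply Lemma 3.1 to $(1-\gamma)f+\gamma z_\theta(h)$, with $c=1-\gamma$ and $\beta=\gamma\eta$, and take the supremum over $f$ and $h$.

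If (a) holds, (2.1) gives $nr_n(V)\sim K_V(n)$, and hence (b). There is also a sequence $t_n$ with $t_n/n\to\infty$ and $K_V(t_n)\sim K_V(n)$. The sample means from (4.1) with $t=t_n$ satisfy (c).

Each of (b) and (c) implies $mr_{mn}(V)\le(1+o(1))r_n(V)$ for every fixed integer $m$. Under (c), this is seen by averaging the estimator over $m$ independent samples. For $m\ge4\pi^2/(\gamma\eta)^2$, inequality (2.1) now yields
$$(1-\gamma)K_V(4n)\le mn\,r_{mn}(V)\le(1+o(1))K_V(n).$$
Since $\gamma$ is arbitrary and $K_V$ is monotone, (a) follows. □

PROOF OF THEOREM 2.2. (i) We collect points at which the given estimator has a large risk. We then surround them by balls so small and so well separated that their union has a small minimax risk.

Let $V$ be $\eta$-thick, write $K=K_V$, fix $0<\gamma<1/2$, and put $\lambda=\gamma^2\eta^2/\pi^2$. It suffices to show that every infinite set $N$ of positive integers contains an increasing sequence along which
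$$(1-2\gamma)K(\lambda n)\le(1+o(1))K(\lambda n/4). \tag{5.2}$$
Indeed, (5.2) then holds along all integers. This gives $\limsup K(2t)/K(t)\le(1-2\gamma)^{-1}$, and we may let $\gamma\to0$.

*Step* 1: *short hard segments.* Choose $f_n\in V$ and $h_n\in\mathcal D$ with
$$\frac{\psi(h_n)^2}{I_{f_n}(h_n)+1/(\lambda n)}\sim K(\lambda n).$$
We may suppose that $I_{f_n}(h_n)\le n^{-1/2}$. Otherwise shrink $h_n$ until equality holds; this divides the left side by at most $1+\lambda^{-1}n^{-1/2}$. For $w\in V$ consider the segment
$$\mathcal S_n(w)=\{(1-2\gamma)f_n+\gamma w+\gamma z_\theta(h_n):|\theta|\le1\}\subseteq V.$$
By Lemma 3.1, $nr_n(\mathcal S_n(w))\ge(1-2\gamma-o(1))K(\lambda n)$.

Take an event $A$ for which $\tau(f)=P_f(A)$ is not constant on $\mathcal F$, and hence not on $V$. We have $|P_{h_n}(A)|\le I_{f_n}(h_n)^{1/2}\to0$. After thinning $N$, there is therefore a number $\tau_*$ such that, for every $w$, the values of $\tau$ on $\mathcal S_n(w)$ converge uniformly to $\tau_*+\gamma\tau(w)$. These limits fill a nondegenerate interval.

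*Step* 2: *the neighbourhood.* Put $q_0=\tau(f_0)$. Choose $w_1,w_2,\ldots\in V$ so that $q_j=\tau_*+\gamma\tau(w_j)$, $j\ge1$, is strictly decreasing and bounded away from $q_0$. For $j\ge0$, let $4d_j>0$ be the distance from $q_j$ to the set of the other $q_i$.

By Step 1 we can choose increasing $n_j\in N$ with $n_j\ge\max_{i\le j}d_i^{-4}$, and points $g_j\in\mathcal S_{n_j}(w_j)$, such that $|\tau(g_j)-q_j|<d_j$ and the given estimator satisfies
$$n_jE_{g_j}(\tilde\psi_{n_j}-\psi(g_j))^2\ge(1-2\gamma-o(1))K(\lambda n_j). \tag{5.3}$$
Since $\psi$ is bounded, we may pass to a subsequence, keeping the corresponding $q_j$ and $d_j$, so that $|\psi(g_j)-\psi_*|<1/n_{j-1}$ for some $\psi_*$ and all $j\ge2$.

Put $g_0=f_0$. As $\tau$ and $\psi$ are continuous, there are balls $U_j\subseteq V$ around $g_j$, of radius at most $\sqrt\lambda/4$, on which $|\tau-q_j|<d_j$ and, for $j\ge2$, $|\psi-\psi_*|<1/n_{j-1}$. The set $U=\bigcup_{j\ge0}U_j$ is open and $f_0\in U\subseteq V$.

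*Step* 3: *a competing estimator.* Let $n=n_j$, and let $\hat\tau$ be the frequency of $A$ in the sample. The intervals $(q_i-2d_i,q_i+2d_i)$ are disjoint. If $\hat\tau$ lies in the one with index $i\le j$, use an estimator that attains the bound (4.2) on $U_i$ up to $1/j$. Otherwise use the constant $\psi_*$. Truncate the result to $[\inf\psi,\sup\psi]$.

By Hoeffding's inequality, $|\hat\tau-\tau(f)|\le n^{-1/4}$ outside an event of probability at most $2e^{-2\sqrt n}$. Suppose this inequality holds. If $f\in U_i$ with $i\le j$, the rule selects the index $i$. If $f\in U_{i'}$ with $i'>j$, then for every $i\le j$
$$|\hat\tau-q_i|\ge|q_{i'}-q_i|-d_{i'}-d_i\ge2d_i.$$
So the rule selects $\psi_*$, whose error is at most $1/n$. Consequently
$$n_jr_{n_j}(U)\le K(\lambda n_j/4)+o(1).$$
The given estimator is asymptotically minimax on $U$, so comparison with (5.3) proves (5.2). The formula for $r_n(V)$ follows from Theorem 2.1.

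(ii) Necessity follows from (i). For sufficiency, fix $\epsilon>0$ and take $A_1,\dots,A_m$ and $\beta$ from (C). Now let $\tau(f)=(P_f(A_i))_{i\le m}$, and use the maximum norm. For $q$ in a finite $\beta/4$-net of $[0,1]^m$, put
$$V_q=\{f\in V_0:|\tau(f)-q|<\beta/2\}.$$
These sets are open and convex. For each nonempty one, take $\phi_q$ from (4.1) with $t=n$ and error $1/n$.

Estimate $\tau(f)$ by the frequencies in the first $[\sqrt n]$ observations and select the nearest $q$. If $V_q$ is empty, replace it by a fixed nonempty one. Average $\phi_q$ over the remaining observations.

With probability tending to one uniformly on $V_0$, the selected set contains $f$. In that event $K_{V_q}(n)\le K(f,n)+\epsilon K_{V_0}(n)$. Whatever is selected, the conditional risk is $O(K_{V_0}(n)/n)$, by (3.2) and (4.1). Letting $\epsilon$ decrease slowly enough with $n$, we obtain one estimator with
$$nE_f(\tilde\psi_n-\psi(f))^2\le K(f,n)+o(K_{V_0}(n))\quad\text{uniformly on }V_0. \tag{5.4}$$

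Let $U\subseteq V_0$ be nonempty and open. Since $\tau(U)$ is bounded, (C) gives finitely many points $f_i\in U$ such that $K_U(n)\le\max_iK(f_i,n)+\epsilon K_{V_0}(n)$ for large $n$. Each $f_i$ lies in a ball $B_i\subseteq U$, and by Theorem 2.1
$$K(f_i,n)\le K_{B_i}(n)\sim nr_n(B_i)\le nr_n(U).$$
By (3.2), $K_{V_0}\le CK_U$, with $C$ independent of $\epsilon$. Hence $nr_n(U)\ge(1-o(1))K_U(n)$. Together with (5.4), this proves the assertion. □

PROOF OF THEOREM 2.3. Write $B_\eta=B_\eta(f_0)$ and $K_\eta=K_{B_\eta}$. If $\ell_n$ is slowly varying and (2.2) holds, then (1.1) follows from (2.1).

Assume (1.1), and put $c(\eta)=\limsup r_n(B_\eta)/\rho_n$. Then $c(\eta)\to1$ as $\eta\to0$. By monotonicity in the radius, $\liminf r_n(B_\beta)/\rho_n\ge1$ for every $\beta$. Applying (4.2) with small $\beta$, we get
$$\liminf_nK_\eta(\lambda n)/\ell_n\ge1\qquad\text{for all }\eta,\lambda>0. \tag{5.5}$$

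Let $m,n\to\infty$ with $m/n$ bounded away from zero and infinity. By the lower bound in (2.1) at sample size $m$, there is $\lambda>0$ such that
$$(1-\gamma)K_\eta(\lambda n)\le(c(\eta)+o(1))\ell_m.$$
Using (5.5) and letting $\gamma,\eta\to0$ gives $\limsup\ell_n/\ell_m\le1$. Interchanging $m$ and $n$ shows that $\ell_n$ is slowly varying. Applying (2.1) at a large fixed multiple of $n$ now gives
$$\limsup_nK_\eta(\lambda n)/\ell_n\le c(\eta)\qquad\text{for all }\lambda>0. \tag{5.6}$$
Relations (5.5) and (5.6) prove (2.2). They also show that $\ell_n$ is bounded away from zero.

(i) By (5.5) and a diagonal choice, there are $\lambda_n\to0$, $f_n\to f_0$ and $h_n=(u_n-v_n)/2$ with $\psi(h_n)>0$ such that
$$\psi(h_n)^2\ge(1-o(1))\,\ell_n\big(I_{f_n}(h_n)+1/(\lambda_nn)\big).$$
Put $\gamma_n=\lambda_n^{1/4}$ and
$$g_n=(1-\gamma_n)f_n+\gamma_n\frac{u_n+v_n}2,\qquad e_n=\frac{\sqrt{\rho_n}}{\psi(h_n)}\,h_n,\qquad\sigma_n=\sqrt n\,\frac{dP_{e_n}}{dP_{g_n}}.$$
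We have $\sqrt{\rho_n}/\psi(h_n)=O(\sqrt{\lambda_n})=o(\gamma_n)$. Hence $g_{n,\theta}\in\mathcal F$ eventually, and $g_{n,\theta}\to f_0$. From $|P_{h_n}|\le P_{g_n}/\gamma_n$ and (3.1),
$$E_{g_n}\sigma_n=0,\qquad\sup|\sigma_n|=o(\sqrt n),\qquad E_{g_n}\sigma_n^2\le1+o(1).$$

Fix $0<\epsilon<1$ and $\eta$ with $c(\eta)<1+\epsilon$. By (5.6), we can apply (4.1) with some $t_n$ such that $t_n/n\to\infty$ and obtain functions $\phi_n$ with variance at most $(1+\epsilon)\ell_n$ on $B_\eta$ and bias $o(\sqrt{\rho_n})$ on $\mathcal F$. Put $\zeta_n=(\phi_n-E_{g_n}\phi_n)/\sqrt{\ell_n}$. Then $E_{g_n}\zeta_n^2\le1+\epsilon$ eventually, and
$$E_{g_n}\zeta_n\sigma_n=\frac{P_{h_n}\phi_n}{\psi(h_n)}\to1.$$
Therefore
$$E_{g_n}(\zeta_n-\sigma_n)^2\le\epsilon+o(1), \tag{5.7}$$
and the Cauchy–Schwarz inequality gives $\liminf E_{g_n}\sigma_n^2\ge(1+\epsilon)^{-1}$. As $\sigma_n$ does not depend on $\epsilon$, we conclude that $E_{g_n}\sigma_n^2\to1$.

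The likelihood ratio equals $\prod(1+\theta\sigma_n(X_i)/\sqrt n)$. Since $\sup|\sigma_n|=o(\sqrt n)$, Lindeberg's theorem applies to $\Delta_n=n^{-1/2}\sum\sigma_n(X_i)$, and $n^{-1}\sum\sigma_n^2(X_i)\to1$ in probability. Taylor's formula gives (i).

(ii) By (3.2), the boundedness of $\psi$ and the bias bound, $\sup_{\mathcal F}E_f\zeta_n^2$ is bounded. Take any sequence $f_n'\to f_0$. Since $d(f_n',g_n)\to0$, expectations under $f_n'$ and $g_n$ differ by $o(1)$, uniformly over functions bounded in absolute value by $1+\zeta_n^2$. In particular, the variance of $\zeta_n$ under $f'_n$ lies between $1-o(1)$ and $1+\epsilon+o(1)$.

Split $\zeta_n=\zeta_n'+\zeta_n''$, where $\zeta_n''=\zeta_n1\{|\zeta_n|>2\sup|\sigma_n|\}$. Then $|\zeta''_n|\le2|\zeta_n-\sigma_n|$, so (5.7) gives $E_{f_n'}(\zeta_n'')^2\le4\epsilon+o(1)$. The function $\zeta'_n$ is uniformly $o(\sqrt n)$, and its standard deviation is $1+O(\sqrt\epsilon)+o(1)$.

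Up to $o(1)$, the normalized error of the sample mean of $\phi_n$ is the sum of the centred normalized sums of $\zeta_n'$ and $\zeta_n''$. The first obeys Lindeberg's theorem, and the second has variance at most $4\epsilon+o(1)$. So the upper limit of the Lévy distance from $\mathcal N(0,1)$ is at most a positive number $\epsilon'$ that depends only on $\epsilon$ and tends to zero with it. This holds for every sequence $f'_n\to f_0$. By a diagonal argument, the distance is eventually at most $2\epsilon'$ throughout some ball around $f_0$. □

PROOF OF COROLLARY 2.1. If an efficient estimator or an exact local risk exists, Theorems 2.2 and 2.3 and (3.2) show that $K_{\mathcal F}(n)$ is bounded by a slowly varying sequence. Thus $K_{\mathcal F}(2^j)=2^{o(j)}$. Monotonicity and (2.1) give $r_n(\mathcal F)=n^{-1+o(1)}$.

Conversely, this rate and (2.1) imply $\log K_V(t)=o(\log t)$. For fixed $0<\lambda<1$,
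$$\sum_{n\le N}\frac1n\log\frac{K_V(n)}{K_V(\lambda n)}\le2\int_1^{N+1}\log\frac{K_V(t)}{K_V(\lambda t/2)}\,\frac{dt}t=o(\log N),$$
because the integral telescopes. The summands are nonnegative, so the second claim follows from (2.1). □

PROOF OF THEOREM 2.4. Introduce
$$K^*(f,t)=\sup_{0\ne H\in\mathcal H}\frac{H^{(k)}(x)^2}{\mathcal I_f(H)+\|H\|^2/t}.$$
By Lemma 3.2, $K(f,t)\le K^*(f,Ct)$.

The same lemma shows that the distribution functions of the densities in $V_0$ form a totally bounded set in $C^1(W)$. If two of them are within $\epsilon$ in this norm, the ratio of their values $F[X]$ is $1+O(\epsilon)$ uniformly in $X$. The same then holds for the ratios of $\mathcal I_f$, $K$, $K^*$ and $S_f$, uniformly in their other arguments. We call this the *comparison property*. The theorem will follow from two propositions.

PROPOSITION 5.1. *As $t\to\infty$, $K(f,t)\sim K^*(f,t)\sim S_f(a_t)$ uniformly on $V_0$.*

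PROOF. By the comparison property we may fix $f$. By Lemma 3.3, $S(a_{Ct})\sim S(a_t)\sim S_f(a_t)$. So it suffices to bound $K^*$ above and $K$ below. Fix $0<\epsilon<1$ and the cutoff $\chi$ of Lemma 3.4.

*Upper bound.* Let $t_n\to\infty$, $\mathcal I_f(H_n)\le1$ and $\|H_n\|^2\le t_n$. Complete the space of restrictions of $\mathcal H$ to $W$ in the norm $\mathcal I_f^{1/2}$. By (2.4), the inclusion into $L_2(W)$ extends to a bounded operator on this Hilbert space.

Passing to a subsequence, suppose that $H_n$ converges weakly in the completion. Choose $Y_n\in\mathcal H$ converging strongly there to the same limit. By repeating terms, arrange that $\|Y_n\|^2=o(S(a_{t_n}))$. Then $Z_n=H_n-Y_n$ tends to zero weakly in $L_2(W)$, and
$$\limsup\mathcal I_f(Z_n)\le1,\qquad\|Z_n\|^2=O(t_n),\qquad Y_n^{(k)}(x)^2=o(S(a_{t_n})).$$

Since $\chi=1$ near $x$,
$$Z_n^{(k)}(x)=\frac1{2\pi}\int(-is)^ke^{-isx}\,\widehat{\chi Z_n}(s)\,ds.$$
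Put $a=(1+\epsilon)a_{t_n}$. By (3.3) and the Cauchy–Schwarz inequality, the square of the part with $|s|>a$ is at most
$$Ct_n\int_a^\infty s^{2k}e^{-2\delta s^r}ds=t_n^{\,1-(1+\epsilon)^r+o(1)}\to0.$$
The square of the other part is at most $S(a)\mathcal E(\chi Z_n)$. Lemmas 3.3 and 3.4 give
$$\limsup H_n^{(k)}(x)^2/S(a_{t_n})\le(1+\epsilon)^{2k+4}.$$
Hence $K^*(f,t)\le(1+o(1))S(a_t)$.

*Lower bound.* Put $a=(1-\epsilon)a_t$ and define a real function $H_a$ by
$$\hat H_a(s)=\frac{(is)^ke^{isx}}{\sqrt{S(a)}\,\Omega(s)}\,1\{|s|\le a\}.$$
Then $\mathcal E(H_a)=1$ and $H_a^{(k)}(x)^2=S(a)$. The functions $H_a$ are bounded in $L_2$, and their transforms tend to zero locally uniformly. Thus $H_a\to0$ weakly, and Lemma 3.4 gives $\limsup\mathcal I_f(\chi H_a)\le(1+\epsilon)^2$.

Let $h_t=t^{-1/2}(\log t)(\chi H_a)'$. It has integral zero and is supported in $W$. By (3.3),
$$\sup|h_t|+\|h_t\|\le Ct^{-1/2}(\log t)\,a\,e^{\delta a^r}\to0.$$
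Since $f>c_0$ on $W$ and $\|f\|^2<L$, both $f+h_t$ and $f-h_t$ lie in $\mathcal F_\delta$ for large $t$. So $h_t\in\mathcal D$, and
$$K(f,t)\ge\frac{S(a)}{\mathcal I_f(\chi H_a)+(\log t)^{-2}}\ge\frac{(1-\epsilon)^{2k+2}}{(1+\epsilon)^2+o(1)}\,S(a_t).$$
Let $\epsilon\to0$. □

PROPOSITION 5.2. *Put $K_n^*=K^*(f,n\log n)$. Uniformly on $V_0$, $nE_f(\tilde\psi_n-\psi(f))^2\le(1+o(1))K_n^*$, and $(n/K^*_n)^{1/2}(\tilde\psi_n-\psi(f))$ is asymptotically standard normal.*

PROOF. We linearize the score equation, in the manner of Cox and O'Sullivan (1990). All constants are uniform on $V_0$. The criterion (2.7) is upper semicontinuous, strictly concave on its domain, and almost surely finite at $F^\circ$. It tends to $-\infty$ as $\|\Phi\|\to\infty$. Hence it has a unique maximizer.

Put $t=n\log n$ and give $\mathcal H$ the equivalent norm $|H|^2=\mathcal I_f(H)+\|H\|^2/t$. Denote its inner product by $\langle\cdot,\cdot\rangle$ and the original one by $(\cdot,\cdot)$. Define the score $\sigma_H$ by
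$$(F^\circ+H)[X]=F[X]\,(1+\sigma_H(X)).$$
It is linear in $H$, depends only on the restriction of $H$ to $W$, and satisfies $E_f\sigma_H^2=\mathcal I_f(H)$. Multiplying $H$ by a cutoff equal to one on $W$ and using (2.3), we find $E_f\sigma_H=0$.

The norm $\|\cdot\|$ dominates every Sobolev norm. Interpolation between Sobolev orders $0$ and $40$ on $W$, together with (2.4), gives
$$\sup_X|\sigma_H(X)|\le C\|H\|_{C^1(W)}\le C\|H\|_{L_2(W)}^{19/20}\|H\|^{1/20}\le M|H|,\qquad M=Cn^{1/20}.$$
Thus $\sigma_H(X)=\langle\zeta(X),H\rangle$, where $|\zeta|\le M$ and $E_f\zeta=0$.

Let $\mathbb P_n$ denote the sample average, and put $\Sigma=E_f\,\zeta\otimes\zeta$ and $\hat\Sigma=\mathbb P_n\,\zeta\otimes\zeta$. Define $w$ by $\langle w,H\rangle=(F^\circ,H)/t$, so that $|w|\le Ct^{-1/2}$. Put $\xi=\mathbb P_n\zeta-w$. The gradient of (2.7), divided by $n$, at the point $F^\circ+H$ equals
$$\xi-H-(\hat\Sigma-\Sigma)H+\mathbb P_n\frac{\zeta\,\sigma_H^2}{1+\sigma_H}. \tag{5.8}$$

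A sum of $n$ independent centred Hilbert space variables of norm at most $b$ exceeds $ub\sqrt n$ in norm with probability at most $2e^{-u^2/2}$ (Pinelis (1994)). Therefore, outside an event of probability at most $4e^{-(\log n)^2/8}$,
$$|\mathbb P_n\zeta|\le Mn^{-1/2}\log n,\qquad\|\hat\Sigma-\Sigma\|_{\rm HS}\le M^2n^{-1/2}\log n,$$
where HS denotes the Hilbert–Schmidt norm. Suppose these bounds hold, and put $R=3Mn^{-1/2}\log n$. For large $n$ we have $|\xi|\le2R/3$ and $MR\le1/2$. On the ball $|H|\le R$, the last two terms of (5.8) have norm
$$O(M^5n^{-1}\log^2n)=O(n^{-3/4}\log^2n).$$
Thus the gradient points strictly inward on the sphere $|H|=R$. By concavity, the global maximizer lies inside the ball, and (5.8) vanishes there. Hence $|\tilde F_n-F^\circ-\xi|=o(n^{-1/2})$.

Let $\Gamma$ represent the functional $H\mapsto H^{(k)}(x)$ in $\langle\cdot,\cdot\rangle$, so that $|\Gamma|^2=K^*_n$. As $|w|=o(n^{-1/2})$, outside the exceptional event we have
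$$\tilde F_n^{(k)}(x)-\psi(f)=\mathbb P_n\sigma_\Gamma+o\big((K_n^*/n)^{1/2}\big),$$
with a nonrandom bound on the remainder. Because of the truncation, the exceptional event contributes $o(1/n)$ to the risk. Since $E_f\sigma_\Gamma^2=\mathcal I_f(\Gamma)\le K_n^*$, the risk bound follows.

Finally, inserting $\Gamma$ into the definition of $K^*(f,2t)$ gives
$$K^*(f,2t)\ge\frac{(K^*_n)^2}{K^*_n-\|\Gamma\|^2/(2t)}.$$
By Proposition 5.1 and Lemma 3.3, the left side is asymptotic to $K_n^*$. Hence $\|\Gamma\|^2/t=o(K_n^*)$ and $\mathcal I_f(\Gamma)\sim K_n^*$. Also $|\sigma_\Gamma|\le M\sqrt{K^*_n}=o(\sqrt{nK_n^*})$, so Lindeberg's theorem gives normality. □

We now complete the proof of the theorem. As $a_{n\log n}\sim a_n$, Proposition 5.1, Lemma 3.3 and the comparison property give $K^*_n\sim S_f(a_n)$ uniformly on $V_0$. Proposition 5.2 then yields the normal limit and
$$nR_n(\tilde\psi_n,V)\le(1+o(1))\sup_{f\in V}S_f(a_n).$$

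For a fixed $f\in V$, apply (2.1) to a ball around $f$ contained in $V$. For every $\gamma$ there is $\lambda>0$ with
$$nr_n(V)\ge(1-\gamma)K(f,\lambda n)\sim(1-\gamma)S_f(a_n).$$
By the comparison property, $\sup_VS_f(a_n)$ is within a factor $1+\gamma$ of the maximum over a finite subset of $V$ that does not depend on $n$. Letting $\gamma\to0$ gives the matching lower bound. □
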